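# Relative Least General Generalisation by Inverse Resolution: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Muggleton (1991) states that the relative least general generalisation (RLGG) of two clauses is the least general generalisation of their closures under the most specific 'V' operators of inverse resolution. The RLGG is defined through derivations which use the hypothesis only once, and the truth of the statement depends on how uses are counted. We prove it, for arbitrary background clauses and examples, when no literals are merged in deriving lemmas from the background. This covers all the linear derivations of the original paper, and derivations of any shape in which repeated literals are retained, as in Prolog. The proof rests on two one-step lemmas and needs no model theory, completeness theorem or generativity assumption. If merged lemmas are admitted, the statement as printed is false for a ground program of two clauses. The same proof then establishes it with the background closed under resolution and factoring.

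**Keywords:** Inductive logic programming, inverse resolution, least general generalisation, saturation, merging

## 1 Introduction

### 1.1 Two routes to generalisation

Plotkin [8, 9] introduced the least general generalisation (lgg) of two clauses and its counterpart relative to background knowledge. Muggleton and Buntine [7] generalised clauses by running resolution backwards. Theorem 10 of Muggleton's paper [5] joins the two approaches. For a logic program $P$ and Horn clauses $C$ and $D$ it asserts that

$$rlgg_P(C,D)=lgg\Big(\bigcup\mathcal V^*(P,C),\ \bigcup\mathcal V^*(P,D)\Big). \tag{1}$$

The left side is the least general clause from which, together with $P$, each example can be derived with only one use of that clause. On the right, $\mathcal V^*(P,C)$ collects the results of most specific inverse resolution steps starting from $C$.

### 1.2 Shortcomings of the existing argument

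The proof of (1) in [5] is an appeal to the definitions, supported by Theorem 6, Corollary 7 and Theorem 8 of that paper. These results assume that $P$ is strongly generative, that is, every variable of a clause occurs in two of its literals. They show that a hypothesis with linear derivations of both examples subsumes the right side of (1). The converse is not argued. Other derivations are dealt with by citing the completeness of linear resolution. However, completeness does not allow us to insist that a derivation start at the hypothesis and take all its side clauses from $P$.

This last gap cannot be closed without saying how uses are counted. If two subgoals of a background lemma are merged, one occurrence of the hypothesis can solve both. We settle both ways of counting.

- **Without merging in background lemmas**, (1) holds for all $P$, $C$ and $D$, Horn or not (Theorem 9). When the right side is infinite, this means that the clauses subsuming it are exactly the common generalisations of $C$ and $D$ relative to $P$.
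- **With merging**, (1) is false as printed (Example 10). It holds once $P$ on the right is replaced by its closure under resolution and factoring (Corollary 11).

### 1.3 Past research

The set $\bigcup\mathcal V^*(P,C)$ is a form of Rouveirol and Puget's saturation [12]. The closest complete results concern Plotkin's relative subsumption, which admits merging. Idestam-Almquist [4] showed that the 'V' operators are incomplete for full clauses and proved a generalised saturation complete. Yamamoto [14] showed that inverse entailment [6] finds exactly the clauses which subsume an example relative to the background, for examples that are neither tautologies nor consequences of the background. His route is a declarative semantics for clausal theories and a completeness theorem for SB-resolution. Corollary 11 is in substance a version of these results.

The argument below goes directly between resolution steps and 'V' steps, with no semantics or special proof procedure in between. Its ingredients have earlier sources.

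- Lemma 5(a) is the inductive step of Theorem 6 in [5], restated as a closure property.
- Lemma 5(b) is a first order version of a propositional fact about merges and unit propagation; see [2] and [13, Lemma 2.2]. The study of merges goes back to Andrews [1].
- Lemma 6 is a lifting argument in the style of Robinson [11]. With Lemma 5(a) it expresses the familiar agreement of forward and backward chaining [3].
- Lemma 8 is Plotkin's [8].
- I recall the program of Example 10, and the connection with merging, from Ray, Broda and Russo's account of the incompleteness of Progol5 [10].

All the lemmas are proved here. The only outside facts used are the existence of most general unifiers and, for one uniqueness statement, König's lemma.

## 2 The setting

Standard notation is collected in Appendix A. Throughout, $P$ is any set of clauses, possibly infinite, and $C$, $D$ and $H$ are any clauses.

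### 2.1 Relative generalisation

A *derivation from $H$ and $P$* is a finite binary tree of clauses. One distinguished leaf is $H$, the other leaves belong to $P$, and each inner node is a resolvent of its two parents. The path from the distinguished leaf to the final clause is the *spine*. The clauses resolved against the spine are the *side clauses*; each is derived from $P$ alone. The derivation is *linear* if all its side clauses are leaves. This is the sense of the word in [5].

A resolution step

$$R=\big((A-\{a\})\cup(B-\{b\})\big)\mu,\qquad a\mu=\neg b\mu, \tag{2}$$

*merges* if $|R|<|A|+|B|-2$, that is, if two of the surviving literals become one.

**Definition 1** *$H$ generalises $C$ relative to $P$ if some derivation from $H$ and $P$ ends in a clause subsuming $C$, and no step in the derivations of its side clauses merges.*

Steps on the spine may merge freely, so every linear derivation qualifies. If clauses are kept as lists, as in Prolog, then no step merges and derivations of every shape qualify. The proofs below apply unchanged to lists, with occurrences of literals in place of literals.

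The final subsumption is needed for (1) to reduce to Plotkin's lgg when $P$ is empty. We take "once" to mean exactly once. Allowing $H$ to go unused would make a difference only for examples already entailed by $P$.

**Definition 2** *A clause $G$ is an RLGG of $C$ and $D$ if it generalises both relative to $P$, and every clause which generalises both relative to $P$ subsumes $G$.*

Such a clause need not exist [9], which is why [5] allows the two sides of (1) to be infinite. Theorem 9 covers both cases.

### 2.2 The 'V' operators

A *'V' step* takes a clause $X$ to

$$X\cup\{\neg l\theta\},\qquad\text{where } l\in E\in P \text{ and } (E-\{l\})\theta\subseteq X. \tag{3}$$

Here $\theta$ is any substitution satisfying the inclusion. As in [5], $\mathcal V^n(P,C)$ is the set of clauses reached from $C$ in at most $n$ steps, and $\mathcal V^*(P,C)$ is the union of these sets. Write

$$S_P(C)=\bigcup\mathcal V^*(P,C).$$

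**Definition 3** *A set $X$ of literals is closed under the clause $E$ if, for every $l\in E$ and every $\theta$, the inclusion $(E-\{l\})\theta\subseteq X$ implies $\neg l\theta\in X$.*

Renaming the variables of $E$ does not affect this property.

**Lemma 4 Saturation.** *Every finite subset of $S_P(C)$ lies in a member of $\mathcal V^*(P,C)$, and $S_P(C)$ is closed under every clause of $P$.*

**Proof.** The steps which build one member of $\mathcal V^*(P,C)$ can be repeated starting from any other, since that other contains $C$. So $\mathcal V^*(P,C)$ contains the union of any two of its members, which gives the first claim. Apply it to the finite set $(E-\{l\})\theta$ and take one more step to get the second. □

## 3 The equivalence

### 3.1 Undoing one step

**Lemma 5 Undoing a resolution step.** *Let $R$ be the resolvent (2) of $A$ and $B$, and let $X$ be closed under $B$.*

*(a) If $R$ subsumes $X$, then $A$ subsumes $X$.*

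*(b) If $X$ is also closed under $A$ and the step does not merge, then $X$ is closed under $R$.*

**Proof.** Since $a\mu=\neg b\mu$, closure under $B$ gives, for every $\theta$,

$$(B-\{b\})\mu\theta\subseteq X\quad\Longrightarrow\quad a\mu\theta\in X. \tag{4}$$

(a) If $R\theta\subseteq X$, then $(A-\{a\})\mu\theta\subseteq X$, and $a\mu\theta\in X$ by (4). Thus $A\mu\theta\subseteq X$.

(b) Let $r\in R$ and $(R-\{r\})\theta\subseteq X$. By symmetry we may take $r=l\mu$ with $l\in A-\{a\}$. As nothing is merged, both $(A-\{a,l\})\mu$ and $(B-\{b\})\mu$ lie in $R-\{r\}$. With (4) this gives $(A-\{l\})\mu\theta\subseteq X$. Closure under $A$ now yields $\neg r\theta\in X$. □

**Lemma 6 Undoing a 'V' step.** *Let the step (3) take $X$ to $Y$. If a clause $A$ subsumes $Y$, then some linear derivation from $A$ and $P$ ends in a clause subsuming $X$.*

**Proof.** Let $A\sigma\subseteq Y$. We use induction on the number of literals of $A$ which $\sigma$ sends outside $X$. If there are none, then $A$ itself subsumes $X$.

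Otherwise let $m$ be one of them, so that $m\sigma=\neg l\theta$. After renaming $E$ apart from $A$, a single substitution $\gamma$ acts as $\sigma$ on $A$ and as $\theta$ on $E$. It unifies $m$ with $\neg l$, so $\gamma=\mu\delta$ where $\mu$ is their mgu. The resolvent $R=((A-\{m\})\cup(E-\{l\}))\mu$ satisfies

$$R\delta=(A-\{m\})\sigma\ \cup\ (E-\{l\})\theta\ \subseteq\ Y.$$

Since $(E-\{l\})\theta\subseteq X$, any literal of $R$ which $\delta$ sends outside $X$ is $m'\mu$ for some $m'\in A-\{m\}$ with $m'\sigma\notin X$. The count has therefore fallen, and the induction hypothesis applies to $R$ and $\delta$. □

### 3.2 A single example

**Theorem 7 Saturation inverts derivation.** *$H$ generalises $C$ relative to $P$ if and only if $H$ subsumes $S_P(C)$. When it does, the derivation can be chosen linear.*

**Proof.** Take a derivation as in Definition 1. By Lemmas 4 and 5(b), $S_P(C)$ is closed under every side clause. The final clause subsumes $C$, and hence $S_P(C)$. Lemma 5(a) passes this property back along the spine to $H$.

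Conversely, suppose $H$ subsumes $S_P(C)$. By Lemma 4 it subsumes a clause reached from $C$ by finitely many 'V' steps. Undo these steps, last first, by Lemma 6. The result is a linear derivation of a clause subsuming $C$. □

### 3.3 Two examples

Choose a distinct variable $v_{s,t}$ for each ordered pair of terms. Set

$$lgg\big(f(s_1,\dots,s_n),f(t_1,\dots,t_n)\big)=f\big(lgg(s_1,t_1),\dots,lgg(s_n,t_n)\big),$$

and set $lgg(s,t)=v_{s,t}$ for all other pairs of terms. Literals with the same sign and predicate symbol are treated argument by argument. For sets of literals $X$ and $Y$, finite or not, $lgg(X,Y)$ consists of the literals $lgg(x,y)$ for all such pairs $x\in X$, $y\in Y$.

**Lemma 8 Lgg.** *$H$ subsumes $lgg(X,Y)$ if and only if $H$ subsumes both $X$ and $Y$.*

**Proof.** By induction on terms, the substitution $v_{s,t}\mapsto s$ sends each $lgg(x,y)$ to $x$. So $lgg(X,Y)$ subsumes $X$, and likewise $Y$. Conversely, let $H\sigma\subseteq X$ and $H\tau\subseteq Y$, and put $v\rho=lgg(v\sigma,v\tau)$ for each variable $v$ of $H$. Induction on terms gives $h\rho=lgg(h\sigma,h\tau)$ for every $h\in H$. Hence $H\rho\subseteq lgg(X,Y)$. □

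**Theorem 9 The RLGG is the lgg of the saturations.** *Let $P$ be any set of clauses, let $C$ and $D$ be clauses, and put $L=lgg(S_P(C),S_P(D))$. With relative generalisation as in Definition 1:*

*(a) a clause generalises both $C$ and $D$ relative to $P$ if and only if it subsumes $L$;*

*(b) a clause is an RLGG of $C$ and $D$ if and only if it is subsumption-equivalent to $L$.*

**Proof.** Part (a) is Theorem 7, applied to $C$ and to $D$, followed by Lemma 8.

By (a), a clause equivalent to $L$ is an RLGG. Conversely, let $G$ be an RLGG. By (a), $G$ subsumes $L$. Also by (a), every finite subset of $L$ generalises both examples, and so subsumes $G$. This finishes the proof if $L$ is finite.

If $L$ is infinite, write it as the union of finite sets $L_1\subseteq L_2\subseteq\cdots$. The substitutions on the variables of $L_n$ which map $L_n$ into $G$ form a non-empty set. This set is finite, because each variable must go to a term occurring in $G$. Each of its members restricts to such a substitution for $L_{n-1}$. König's lemma gives one substitution mapping all of $L$ into $G$. □

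The depth-bounded statements of [5] follow too, without generativity. When the side clause is in $P$, the proof of Lemma 5(a) needs just one 'V' step. So if a linear derivation of at most $k$ steps leads from $H$ to $C$, then $H$ subsumes a member of $\mathcal V^k(P,C)$. Lemma 8 extends this to two examples.

## 4 Merging

Call a derivation from $H$ and $P$ *liberal* if merging and factoring are allowed anywhere, with $H$ still at one distinguished leaf. Using liberal derivations in Definitions 1 and 2 gives *liberal generalisation* and the *liberal RLGG*. The wording of [5] can be read in this way, and on that reading (1) fails.

**Example 10** *Let*

$$P=\{\,(p\leftarrow q,r),\ \ (q\leftarrow r)\,\},\qquad C=\{p\},\qquad D=\{q\},\qquad H=\{r\}.$$

*Resolving $H$ with the second clause gives $D$. Resolving the two clauses of $P$ gives $p\leftarrow r$, with two copies of $\neg r$ merged, and resolving this with $H$ gives $C$. So $H$ liberally generalises both examples.*

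*No 'V' step applies to $C$. The only literal which can be added to $D$ is $r$, after which nothing more can be added. Thus*

$$S_P(C)=\{p\},\qquad S_P(D)=\{q,r\},\qquad lgg(S_P(C),S_P(D))=\square .$$

*Since $H$ does not subsume the empty clause, the right side of (1) is not a liberal RLGG. The two are not even equivalent relative to $P$, because $P\wedge H$ is satisfiable.*

The program is ground, so it is strongly generative. Prolog, proving $p$, would call $r$ twice; the merge is what makes these two uses look like one.

To repair the statement, let $P^+$ be the set of clauses derivable from $P$ by resolution and factoring, including the clauses of $P$.

**Corollary 11 The liberal RLGG.** *Both parts of Theorem 9 hold for liberal generalisation relative to $P$, with $L=lgg(S_{P^+}(C),S_{P^+}(D))$.*

**Proof.** It suffices to show that $H$ liberally generalises $C$ if and only if $H$ subsumes $S_{P^+}(C)$, since the proof of Theorem 9 can then be repeated.

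The side clauses of a liberal derivation lie in $P^+$, so $S_{P^+}(C)$ is closed under them by Lemma 4. Subsumption of $S_{P^+}(C)$ therefore passes back along the spine. It passes through resolution steps by Lemma 5(a), and through factoring steps because a clause subsumes its factors.

Conversely, Theorem 7 applied to $P^+$ gives a linear derivation with side clauses in $P^+$. Replace each side clause by its derivation from $P$. □

In Example 10, $P^+$ adds only $p\leftarrow r$. The saturations become $\{p,r\}$ and $\{q,r\}$, and the liberal RLGG is $\{r\}$. When $P$ consists of facts, $P^+=P$ and (1) holds on both readings.

## 5 Conclusion

A resolution step against a background clause is undone by a 'V' step, and a 'V' step is undone by resolution steps against that clause. These two observations, with Plotkin's lgg construction, give (1) for linear derivations. Closure under the background extends to lemmas derived without merging, which gives (1) for every derivation allowed by Definition 1. Merged lemmas can supply literals which the 'V' operators miss. If such lemmas are admitted, (1) fails in general, and adding them to the background restores it.

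## A Definitions from logic

We work in a countable first order language with infinitely many variables. A literal is an atom or a negated atom, and $\neg l$ is the complement of the literal $l$. A clause is a finite set of literals, and $\square$ is the empty clause. The notation $p\leftarrow q,r$ stands for $\{p,\neg q,\neg r\}$.

A substitution maps variables to terms and may have an infinite domain. The product $\mu\theta$ means $\mu$ followed by $\theta$. A set of literals $X$ *subsumes* a set $Y$ if $X\theta\subseteq Y$ for some $\theta$. This relation is reflexive and transitive. Two sets are *subsumption-equivalent* if each subsumes the other.

Any finite set of literals which has a unifier has a most general unifier (mgu) $\mu$, meaning that every unifier is of the form $\mu\delta$ [11]. To form a *resolvent* of $A$ and $B$, rename them so that they share no variable, choose $a\in A$ and $b\in B$ such that $a$ and $\neg b$ have an mgu $\mu$, and take the clause (2). A *factor* of $A$ is a clause $A\mu$, where $\mu$ is an mgu of a non-empty subset of $A$.

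## References

[1] P.B. Andrews. Resolution with merging. *JACM*, 15(3):367–381, 1968.

[2] A. Atserias, J.K. Fichte, and M. Thurley. Clause-learning algorithms with many restarts and bounded-width resolution. *Journal of Artificial Intelligence Research*, 40:353–373, 2011.

[3] M.H. van Emden and R.A. Kowalski. The semantics of predicate logic as a programming language. *JACM*, 23(4):733–742, 1976.

[4] P. Idestam-Almquist. Generalization of clauses relative to a theory. *Machine Learning*, 26, 1997.

[5] S. Muggleton. Inductive logic programming. *New Generation Computing*, 8:295–318, 1991.

[6] S. Muggleton. Inverse entailment and Progol. *New Generation Computing*, 13:245–286, 1995.

[7] S. Muggleton and W. Buntine. Machine invention of first-order predicates by inverting resolution. In *Proceedings of the Fifth International Conference on Machine Learning*, pages 339–352. Kaufmann, 1988.

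[8] G.D. Plotkin. A note on inductive generalization. In *Machine Intelligence 5*, pages 153–163. Edinburgh University Press, 1970.

[9] G.D. Plotkin. *Automatic Methods of Inductive Inference.* PhD thesis, Edinburgh University, 1971.

[10] O. Ray, K. Broda, and A. Russo. Hybrid abductive inductive learning: a generalisation of Progol. In *Inductive Logic Programming (ILP 2003)*. Springer, 2003.

[11] J.A. Robinson. A machine-oriented logic based on the resolution principle. *JACM*, 12(1):23–41, 1965.

[12] C. Rouveirol and J-F. Puget. Beyond inversion of resolution. In *Proceedings of the Seventh International Conference on Machine Learning*. Kaufmann, 1990.

[13] M. Vinyals, C. Li, N. Fleming, A. Kolokolova, and V. Ganesh. Limits of CDCL learning via merge resolution. arXiv:2304.09422, 2023.

[14] A. Yamamoto. Which hypotheses can be found with inverse entailment? In *Inductive Logic Programming (ILP-97)*. Springer, 1997.
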